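# The burn-in time of stochastic gradient descent with random search directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Search distributions for stochastic gradient descent with random directions are usually compared through an asymptotic covariance or a mean squared error. We compare them through the burn-in time $\tau$, after which the error stays below half of its initial value. With the step $c/n$ in dimension $d$, Gaussian and spherical directions give $\log\tau\asymp\sqrt d$ on every problem satisfying standard growth conditions. On a quadratic with Hessian $H$ and smallest eigenvalue $\rho$, we prove that $\log\tau\sim\sqrt{\pi/2}\,\|H\|_F/\rho$. Sampling the coordinates of a single random basis replaces $H$ by its traceless part. This is optimal among all randomly oriented distributions of vectors of comparable lengths. On sparse problems, coordinate sampling has a polynomial burn-in time, even when it has the same mean squared error as spherical sampling at every iteration. On separable problems, directions with $s$ nonzero entries give $\log\tau\asymp\log d+\min(s,\sqrt d)$.

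## 1 Introduction

Suppose that we want to solve
$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1N\sum_{k=1}^N f_k(x), \tag{$\mathcal P$}
$$
with one directional derivative of one term per iteration. For this purpose, Gbaguidi (2025) studies the recursion
$$
X_{n+1}=X_n-\gamma_nV_{n+1}V_{n+1}^T\nabla f_{U_{n+1}}(X_n). \tag{SCORS}
$$
The indices $U_n$ are uniform on $\{1,\dots,N\}$, and the search directions satisfy $\mathbb E[V_nV_n^T]=\mathbf I_d$. That paper proves almost sure convergence to the minimizer $x^*$, bounds in $\mathbb L^{2p}$, and a central limit theorem for $\gamma_n=1/n$.

These results suggest that the usual search distributions are nearly interchangeable. The Gaussian and spherical asymptotic covariances differ by the factor $d/(d+2)$. The spherical and coordinate ones coincide when the gradient noise is isotropic.

We ask how long one must wait before the algorithm has made lasting progress, and which distribution makes the wait shortest. Define the *burn-in time*
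$$
\tau=\min\Big\{n\geqslant1:\ \|X_j-x^*\|\leqslant\tfrac12\|X_1-x^*\|\ \text{ for all } j\geqslant n\Big\}. \tag{1}
$$
For $\gamma_n=c/n$ and a well-conditioned problem, ordinary stochastic gradient descent (SGD) has a burn-in time of order one. With random directions, the iterates can first travel very far from $x^*$, however small $c$ is. The length of this excursion depends heavily on the search distribution.

Firstly, we show that Gaussian and spherical directions need $\exp(\Theta(\sqrt d))$ iterations on every such problem. We also determine how far the step must be shifted to avoid this (Section 4.1). Secondly, we compute the exact constant in the exponent for quadratics (Section 4.2). Thirdly, we identify an optimal strategy, which is to draw one random basis and sample its coordinates (Section 4.3). Lastly, on separable problems, we show that sparse directions give a polynomial burn-in time precisely when they have $O(\log d)$ nonzero entries (Section 4.4).

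**Organization of the paper.** Earlier results are discussed in Section 2, and the setting is fixed in Section 3. Section 4 contains the theorems. Section 5 works out an example on which moments rank the distributions incorrectly. The longer proofs are in the appendices.

## 2 Related work

Chen et al. (2024) computed the asymptotic covariance of the averaged Kiefer–Wolfowitz algorithm for several search distributions, including uniform sampling in an arbitrary orthonormal basis. Gbaguidi (2025) obtained the same noise covariances for SCORS. Leluc and Portier (2022) analyzed coordinate sampling policies, and Li et al. (2026) optimized random projections for the mean squared error of the gradient estimate. These analyses rest on second moments. Section 5 shows that second moments do not determine even the order of $\log\tau$.

It is well known that decreasing steps which start too large can be harmful (Asi and Duchi, 2019). For $\gamma_n=c/n$ and $L$-Lipschitz stochastic gradients, the bound of Moulines and Bach (2011) contains the factor $\exp(2c^2L^2)$. Random directions multiply $L^2$ by about $d$, so this argument gives an upper bound of the form $\exp(O(d))$. Yang et al. (2023) proved that untuned SGD cannot avoid an exponential dependence on the smoothness constant, even without noise. The excursion studied here is caused by the directions, and it occurs even when every exact gradient step is a contraction.

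Nesterov and Spokoiny (2017) avoid the excursion by taking steps of order $1/d$. Paquette et al. (2021) describe high-dimensional SGD with steps on the scale of the stability threshold, where the loss concentrates around a deterministic curve. We are not aware of earlier work that determines the burn-in time of random-direction methods, or that separates search distributions by this criterion.

Several tools are borrowed. Using rotation invariance to reduce a random matrix product to scalar increments is classical (Cohen and Newman, 1984). So is revealing a Haar matrix one vector at a time (see Lu, 2021). We also use the inequality of Anderson (1955). Our use of moments of order $1/2$ follows the fractional moment method of localization theory (Aizenman and Molchanov, 1993).

## 3 Preliminaries

We let $d\to\infty$. The problem, the number $N$ and the deterministic initial state may depend on $d$ in any way. After a translation and a dilation, we have
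$$
x^*=0,\qquad\|X_1\|=1.
$$
The positive constants $c,\mu,L,K,\Delta$ below are fixed. The letter $C$ denotes a constant depending only on them, which may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to one. The step is
$$
\gamma_n=\frac{c}{n+n_0},
$$
with $n_0=0$ except in Section 4.1 and the proofs of its lemmas.

**Assumption 1.** For all $x\in\mathbb R^d$,
$$
\langle x,\nabla f(x)\rangle\geqslant\mu\|x\|^2,\qquad \frac1N\sum_{k=1}^N\|\nabla f_k(x)\|^2\leqslant L^2(1+\|x\|^2).
$$

The first inequality is Assumption 6 of Gbaguidi (2025). The second follows from Assumption 4 of that paper when $Q=\frac1N\sum_k\nabla f_k(0)\nabla f_k(0)^T$ has bounded trace. Convexity is not required. For exact constants we use the following special case.

**Assumption 2.** We have $f_k(x)=\frac12\langle x,Hx\rangle+\langle b_k,x\rangle$, where $\mu\mathbf I_d\preceq H\preceq L\mathbf I_d$, $\sum_kb_k=0$ and $\max_k\|b_k\|\leqslant\mu/2$.

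In that case we write $\rho=\lambda_{\min}(H)$, $\bar\lambda=\operatorname{tr}(H)/d$ and
$$
A=\sqrt{\frac\pi2}\,\|H\|_F,\qquad A^\circ=\sqrt{\frac\pi2}\,\|H-\bar\lambda\mathbf I_d\|_F,
$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Choices of the direction distribution.** The sequences $(U_n)$ and $(V_n)$ are i.i.d. and independent of each other. Fix $K\geqslant3$. We consider the following distributions.

- **(U)** Uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$.
- **(G)** The Gaussian distribution $\mathcal N(0,\mathbf I_d)$.
- **(S)** Uniform on the sphere of radius $\sqrt d$.
- **(G$_s$)** The support is a uniformly chosen set of $s$ coordinates, and the entries on it are independent $\mathcal N(0,d/s)$. Thus (G$_d$) is (G).
- **(B)** Any *balanced* distribution, meaning that $\mathbb E[VV^T]=\mathbf I_d$ and $d/K\leqslant\|V\|^2\leqslant Kd$. Examples are (U), (S), random signs, and coordinate sampling with probabilities in $[1/(Kd),K/d]$.

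The *rotated* version of a distribution uses $V_n=O\widetilde V_n$. Here $(\widetilde V_n)$ is an i.i.d. sample, and $O$ is an independent Haar orthogonal matrix, drawn once. Rotation does not change (G) or (S).

Let $\mathcal F_n$ be generated by $O$ and $(U_j,V_j)_{j\leqslant n}$. In all these cases,
$$
\mathbb E[V_{n+1}V_{n+1}^T|\mathcal F_n]=\mathbf I_d,\qquad \mathbb E\big[\|V_{n+1}\|^2V_{n+1}V_{n+1}^T\big|\mathcal F_n\big]\preceq Kd\,\mathbf I_d. \tag{2}
$$
Under Assumption 1, expanding the square therefore gives
$$
\mathbb E\big[\|X_{n+1}\|^2\big|\mathcal F_n\big]\leqslant(1-2\mu\gamma_n)\|X_n\|^2+KL^2d\,\gamma_n^2(1+\|X_n\|^2). \tag{3}
$$

To follow individual trajectories, put $g_n=\nabla f_{U_{n+1}}(X_n)$, $\Phi(t)=\frac12\log(1+t^2)$ and
$$
a_n=\gamma_n\frac{\|V_{n+1}\|\langle V_{n+1},g_n\rangle}{\|X_n\|},\qquad \theta_n=\frac{\langle V_{n+1},X_n\rangle}{\|V_{n+1}\|\,\|X_n\|},
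$$
with $a_n=\theta_n=0$ if $X_n=0$. When $X_n\neq0$,
$$
\|X_{n+1}\|^2=(1-2a_n\theta_n+a_n^2)\|X_n\|^2\geqslant(1-\theta_n^2)\|X_n\|^2. \tag{4}
$$
For (G) and (B), rotated or not, we have $\mathbb E[\theta_n^2]\leqslant K/d$.

## 4 Main results

### 4.1 Exponential burn-in

**Theorem 1.** *Suppose that Assumption 1 holds and that the directions follow (G) or (S). Let $n_0\geqslant0$ be an integer with $n_0=o(d)$, and put $T=n_0+\lceil\sqrt d\,\rceil$. Then, w.h.p.,*
$$
T\exp\Big(\frac{d}{CT}\Big)\leqslant\tau\leqslant T\exp\Big(\frac{Cd}{T}\Big).
$$
*The upper bound holds for all directions satisfying (2).*

In particular, $\log\tau\asymp\sqrt d$ for the step $c/n$. The burn-in time becomes polynomial only when $n_0$ is at least of order $d/\log d$. The proof uses two lemmas, which are established in Appendix D.

**Lemma 2.** *Suppose that Assumption 1 and (2) hold. Let $1\leqslant k\leqslant n$, $r=(k+n_0)/(n+n_0)$ and $\nu=\min(2c\mu,1/2)$. Then, with $C$ independent of $\mu$,*
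$$
\mathbb P(\tau>n|\mathcal F_k)\leqslant\exp\Big(C+\frac{Cd}{k+n_0}\Big)\big(r^{2c\mu}\|X_k\|^2+r^\nu\big).
$$

Taking $k=1$ shows that the shift $n_0=d$ gives $\tau=O_{\mathbb P}(d)$ for all our distributions. The differences found below therefore concern steps that have not been adjusted to the dimension.

**Lemma 3.** *Suppose that Assumption 1 holds and that the directions follow (S), or (G$_s$) with $s\geqslant2$. There are random variables $\ell_n\geqslant0$ such that, whenever $\|X_n\|\geqslant1/2$,*
$$
\log\|X_{n+1}\|\geqslant\log\|X_n\|+\Phi(a_n)-\ell_n. \tag{5}
$$
*Moreover, for deterministic $k\leqslant n$ and $\Lambda=1+\log(n/k)$,*
$$
\sum_{j=k}^{n-1}\ell_j\leqslant C\Lambda+O_{\mathbb P}(\sqrt\Lambda). \tag{6}
$$

*Proof of Theorem 1.* Put $D=d/T$, which tends to infinity. Since $\int_0^\infty\log(1+x^2/t^2)\,dt=\pi|x|$, we have
$$
\sum_{n\geqslant1}\log(1+KL^2d\gamma_n^2)\leqslant C\min(\sqrt d,\ d/n_0)\leqslant CD.
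$$
Hence (3) gives $\mathbb E[1+\|X_T\|^2]\leqslant2e^{CD}$. Lemma 2 with $k=T$ then yields $\mathbb P(\tau>n)\leqslant e^{C(1+D)}(2T/n)^\nu$ for $n\geqslant T$. This proves the upper bound.

For the lower bound, note that $\sum_{n<2T}\theta_n^2$ has mean at most $2KT/d\to0$. By (4), w.h.p. $\|X_n\|\geqslant3/4$ for all $n\leqslant2T$.

Let $T\leqslant n<2T$, and condition on $\mathcal F_n$ with $\|X_n\|\geqslant1/2$. The ratio $\|g_n\|/\|X_n\|$ has mean at least $\mu$ and second moment at most $5L^2$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu^2/(20L^2)$. Given $U_{n+1}$ as well, and for large $d$,
$$
\|V_{n+1}\|\,|\langle V_{n+1},g_n\rangle|\geqslant\tfrac12\sqrt d\,\|g_n\|
$$
with probability at least $1/2$. As $\gamma_n\geqslant c/(3T)$, we get $|a_n|\geqslant c\mu\sqrt d/(12T)$ with conditional probability at least $p_0=\mu^2/(40L^2)$.

By Chebyshev's inequality for martingales, w.h.p. this happens for at least $p_0T/2$ of these indices. Since $\sqrt d/T\leqslant1$, there is a constant $c_1>0$ such that, w.h.p.,
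$$
\sum_{n=T}^{2T-1}\Phi(a_n)\geqslant c_1D.
$$

Let $n_*=\lceil Te^{\varepsilon D}\rceil$. For a small enough constant $\varepsilon$, (6) gives $\sum_{T\leqslant j<n_*}\ell_j\leqslant c_1D$ w.h.p. Summing (5) from $T$, we obtain by induction that $\|X_n\|\geqslant\|X_T\|\geqslant3/4$ for $2T\leqslant n\leqslant n_*$. Therefore $\tau>n_*$. $\square$

### 4.2 Exact asymptotics

**Theorem 4.** *Suppose that Assumption 2 holds and that the directions follow (G) or (S). Then*
$$
\log\tau=\sqrt{\frac\pi2}\,\frac{\|H\|_F}{\rho}+o_{\mathbb P}(\sqrt d). \tag{7}
$$
*Moreover, for any deterministic sequence $n=n(d)\geqslant d^3$,*
$$
\log\|X_n\|\geqslant cA-c\rho\log n-o_{\mathbb P}(\sqrt d). \tag{8}
$$

*Proof.* See Appendix A. $\square$

The leading term of (7) does not involve $c$. A smaller step constant lowers the excursion and slows the return in the same proportion.

Inequality (8) also limits the range of the central limit theorem. Suppose that $c\rho-1/2$ is bounded below by a positive constant. The limiting Gaussian vector then has norm $O_{\mathbb P}(\sqrt d)$. Yet, for every fixed $\varepsilon>0$, the norm of $\sqrt n\,X_n$ is w.h.p. exponentially large in $\sqrt d$ when
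$$
d^3\leqslant n\leqslant\exp\Big((1-\varepsilon)\frac{cA}{c\rho-1/2}\Big).
$$

### 4.3 An optimal search distribution

**Theorem 5.** *Suppose that Assumption 2 holds. For every rotated balanced distribution,*
$$
\log\tau\geqslant\sqrt{\frac\pi2}\,\frac{\|H-\bar\lambda\mathbf I_d\|_F}{\rho}+o_{\mathbb P}(\sqrt d). \tag{9}
$$
*For the rotated distribution (U), equality holds in (9).*

*Proof.* See Appendix B. $\square$

Thus a single strategy, which uses no knowledge of $H$, is optimal in this class for all Hessians at once. Each of its directions has exactly the distribution (S). Nevertheless, since
$$
\|H\|_F^2-\|H-\bar\lambda\mathbf I_d\|_F^2=d\bar\lambda^2,
$$
it beats independent spherical directions by a factor of at least $e^{\sqrt d/C}$ on every problem satisfying Assumption 2.

**Corollary 6.** *Fix $\kappa>1$. For every balanced distribution, used without rotation, there are a quadratic with condition number $\kappa$ and an initial state for which*
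$$
\log\tau\geqslant(\kappa-1)\sqrt{\pi d/8}+o_{\mathbb P}(\sqrt d).
$$
*The rotated distribution (U) satisfies the reverse inequality whenever Assumption 2 holds with $L=\kappa\mu$.*

*Proof.* If the spectrum of $H$ lies in $[\mu,\kappa\mu]$, then $\|H-\bar\lambda\mathbf I_d\|_F\leqslant(\kappa-1)\mu\sqrt d/2$. This gives the second claim. Equality holds asymptotically when the eigenvalues are split evenly between the two endpoints. For such an $H$, Fubini's theorem provides a deterministic $O$, for each $d$, such that (9) holds. Running the directions $O\widetilde V_n$ on $H$ from $X_1$ is equivalent to running $\widetilde V_n$ on $O^THO$ from $O^TX_1$. $\square$

We make no optimality claim for adaptive distributions, or for directions of very unequal lengths.

### 4.4 Sparse problems and sparse directions

The exponential burn-in can disappear when the directions and the problem are sparse in the same basis.

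**Assumption 3.** There are sets $\mathcal N_1,\dots,\mathcal N_d\subset\{1,\dots,d\}$, with each index belonging to at most $\Delta\geqslant1$ of them, such that for all $i$ and $x$,
$$
\frac1N\sum_{k=1}^N|\partial_if_k(x)|\leqslant L\Big(1+\sum_{j\in\mathcal N_i}|x^{(j)}|\Big).
$$

This follows from Assumption 2 if $H$ has at most $\Delta$ nonzero entries per row. It follows from Assumption 1 if $N=1$ and $f$ is *separable*, that is, a sum of functions of one coordinate each.

**Theorem 7.** *Suppose that Assumptions 1 and 3 hold. For (U), we have $\tau\leqslant d^C$ w.h.p. For (G$_s$), with any $1\leqslant s=s(d)\leqslant d$, we have w.h.p.*
$$
\log\tau\leqslant C\big(\log d+\min(s,\sqrt d)\big). \tag{10}
$$
*If in addition $N=1$, $f$ is separable and $|X_1^{(i)}|=d^{-1/2}$ for all $i$, then for (G$_s$), w.h.p.,*
$$
\log\tau\geqslant C^{-1}\big(\log d+\min(s,\sqrt d)\big). \tag{11}
$$

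*Proof.* See Appendix C. $\square$

In the separable setting, the burn-in time is therefore polynomial if and only if $s=O(\log d)$. Directions with $\sqrt d$ nonzero entries are already as slow as dense ones, up to the constant in the exponent.

## 5 An example

The simplest quadratic shows why these differences do not appear in moment bounds.

**Proposition 8.** *Suppose that Assumption 2 holds with $H=\mathbf I_d$.*

1. *For (U), $\tau\leqslant d^C$ w.h.p. For (S), $\log\tau=\sqrt{\pi d/2}+o_{\mathbb P}(\sqrt d)$.*
2. *For every $n$, the value of $\mathbb E\|X_n\|^2$ is the same under (U) and (S).*
3. *Let all $b_k=0$ and fix an integer $p\geqslant2$. For large $d$, the quantity $\log\sup_n\mathbb E\|X_n\|^{2p}$ is at most $C_p\sqrt d$ under (S), and at least $C_p^{-1}d^{1-1/(2p)}$ under (U).*

*Proof.* The first claim follows from Theorems 4 and 7. For the second, both distributions give
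$$
\mathbb E\|X_{n+1}\|^2=(1-2\gamma_n+d\gamma_n^2)\,\mathbb E\|X_n\|^2+d\gamma_n^2\operatorname{tr}Q.
$$

Now let all $b_k=0$. Under (S), we have $\|X_{n+1}\|^2\leqslant(1+d^2\gamma_n^2\theta_n^2)\|X_n\|^2$ and $\mathbb E[\theta_n^{2p}|\mathcal F_n]\leqslant(2p/d)^p$. By Minkowski's inequality,
$$
\mathbb E\|X_n\|^{2p}\leqslant\prod_{j\geqslant1}(1+2pd\gamma_j^2)^p\leqslant e^{C_p\sqrt d}.
$$
Under (U), choose $i$ with $|X_1^{(i)}|\geqslant d^{-1/2}$. Step $n$ multiplies $\mathbb E|X_n^{(i)}|^{2p}$ by at least $|1-cd/n|^{2p}/d$. This factor is at least $2$ for all $n\leqslant cd/(1+(2d)^{1/(2p)})$, which gives the last claim. $\square$

The mean squared error cannot distinguish the two methods, and the higher moments favor the exponentially slower one. Under (U), the large moments come from rare trajectories, such as those that select the same coordinate many times early in the run.

## A Proof of Theorem 4

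Throughout the appendices, $m=\lceil\sqrt d\log d\rceil$. Under Assumption 2, $w$ denotes a unit vector with $Hw=\rho w$. We use Lemmas 9, 10 and 11, which are stated and proved in Appendix D.

**Upper bound.** By Lemma 10, $\log\|X_m\|=cA+o_{\mathbb P}(\sqrt d)$. Fix $\varepsilon>0$. Apply Lemma 2 with $\rho$ in place of $\mu$, with $k=m$, and with $n=\lceil\exp(A/\rho+\varepsilon\sqrt d)\rceil$. Since $d/m=o(\sqrt d)$,
$$
\mathbb P(\tau>n|\mathcal F_m)\leqslant e^{o_{\mathbb P}(\sqrt d)}\big(e^{-2c\rho\varepsilon\sqrt d}+e^{-\nu\varepsilon\sqrt d}\big). \tag{12}
$$
The right-hand side tends to zero in probability, so $\tau\leqslant n$ w.h.p.

**Lower bound.** Let $k=d^2$. By (6), $\sum_{m\leqslant j<k}\ell_j=O_{\mathbb P}(\log d)$. As $A\geqslant\mu\sqrt d$, induction in (5) shows that w.h.p. the norm stays above $1/2$ between times $m$ and $k$, and that
$$
\log\|X_k\|\geqslant cA-o_{\mathbb P}(\sqrt d).
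$$

For $n\geqslant d^3$, Lemma 11 applied at time $k+1$ gives
$$
\langle w,X_n\rangle=\Pi\langle\hat w,X_k\rangle+\beta-\Pi\gamma_k\langle V_{k+1},\hat w\rangle\langle V_{k+1},g_k\rangle.
$$
The vector $V_{k+1}$ is independent of $(X_k,g_k,\hat w,\beta)$. By Lemma 9 with $\eta=1/d$, w.h.p.,
$$
|\langle w,X_n\rangle|\geqslant\Pi\gamma_k\|\hat w\|\,\|g_k\|/d.
$$
We have $\Pi\geqslant n^{-c\rho}$ and $\|g_k\|\geqslant\mu\|X_k\|-\mu/2$. Also $\|\hat w\|\geqslant1/2$ w.h.p. This proves (8).

Finally, take $n=\lfloor\exp((1-\varepsilon)A/\rho)\rfloor$ with $0<\varepsilon<1$. Then (8) gives $\|X_n\|>1$ w.h.p., so $\tau>n$. This completes the proof of (7). $\square$

## B Proof of Theorem 5

For the rotated distribution (U), the upper bound follows from Lemma 10 and (12), with $A^\circ$ in place of $A$.

For the lower bound, we may pass to a subsequence along which $A^\circ/\sqrt d$ converges. If the limit is zero, (9) is trivial. We therefore assume that it is positive. Then $\lambda_{\max}(H)-\rho$ is bounded away from zero, and constants in this proof may depend on that bound. Put
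$$
n_1=d^{60},\qquad n_2=n_1+d^{26},\qquad n=\big\lfloor\exp\big((1-\varepsilon)A^\circ/\rho\big)\big\rfloor,
$$
where $0<\varepsilon<1$ is fixed. It suffices to prove that $\|X_n\|>1$ w.h.p.

**Step 1: the norm does not collapse before time $n_1$.** Let
$$
M_j=\mathbf I_d-\gamma_jV_{j+1}V_{j+1}^TH,\qquad h_j=\gamma_j\langle V_{j+1},HV_{j+1}\rangle.
$$
We have $h_j\leqslant1/2$ for $j\geqslant2cKLd$. Without conditioning on $O$, the direction of $V_{j+1}$ is uniform and independent of its length. Hence Lemma 9 gives
$$
\mathbb P(|1-h_j|\leqslant d^{-10})\leqslant C\sqrt j\,d^{-5}.
$$
By a union bound, w.h.p. $|1-h_j|>d^{-10}$ for every $j$. Since
$$
M_j^{-1}=\mathbf I_d+\frac{\gamma_j}{1-h_j}V_{j+1}V_{j+1}^TH,
$$
we then have $\|M_j^{-1}\|\leqslant d^{12}$ for every $j$.

Let $\delta_j=\gamma_j\langle V_{j+1},X_j\rangle\langle V_{j+1},HX_j\rangle/\|X_j\|^2$, with $\delta_j=0$ if $X_j=0$. Then $\mathbb E|\delta_j|\leqslant L\gamma_j$ and $\|M_jX_j\|\geqslant(1-\delta_j)\|X_j\|$. We use this inequality when $|\delta_j|\leqslant1/2$, and the bound on $M_j^{-1}$ otherwise. Accounting for the term $b_{U_{j+1}}$, we obtain
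$$
\|X_{j+1}\|\geqslant e^{-24|\delta_j|\log d}\,\|X_j\|-Cd.
$$
As $\sum_{j<n_1}|\delta_j|=O_{\mathbb P}(\log d)$, it follows that $\|X_{n_1}\|\geqslant e^{-O_{\mathbb P}(\log^2d)}\|X_m\|-Cdn_1$. By Lemma 10,
$$
\log\|X_{n_1}\|\geqslant cA^\circ-o_{\mathbb P}(\sqrt d). \tag{13}
$$

**Step 2: the directions excite the eigenvector $w$.** Let $V$ denote one rotated direction. We have $\mathbb P(|\langle V,w\rangle|\leqslant d^{-3})\leqslant Cd^{-3}$. By Markov's inequality, w.h.p. the conditional probability of this event given $O$ is at most $d^{-2}$.

For any unit vector $z$, (2) gives $\mathbb E[\langle V,z\rangle^4|O]\leqslant Kd$. By the Cauchy–Schwarz inequality, the event above contributes at most $\sqrt{K/d}$ to $\mathbb E[\langle V,z\rangle^2|O]=1$. Therefore, w.h.p.,
$$
\inf_{\|z\|=1}\mathbb E\big[\langle V,w\rangle^2\langle V,z\rangle^2\big|O\big]\geqslant\tfrac12d^{-6}. \tag{14}
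$$

**Step 3: the component along $w$ survives.** Write $x=X_{n_1}$, $z=Hx/\|Hx\|$ and $\gamma=\gamma_{n_1}$. By (13), we may assume that $\|x\|\geqslant d^{40}$. Induction gives $\|X_j-x\|\leqslant Cd^{-33}\|x\|$ for $n_1\leqslant j\leqslant n_2$. In this range we also have $|\gamma_j/\gamma-1|\leqslant d^{-34}$. Summing the $d^{26}$ updates, we get
$$
X_{n_2}=x-\gamma\|Hx\|\Big(\sum_{j=n_1+1}^{n_2}V_jV_j^Tz+e\Big),\qquad\|e\|\leqslant Cd^{-6}. \tag{15}
$$

Lemma 11 at time $n_2$ gives $\langle w,X_n\rangle=\Pi\langle\hat w,X_{n_2}\rangle+\beta$. W.h.p., we have $\|\hat w-w\|\leqslant d^{-20}$ and $|\beta|\leqslant1$. We condition on $\mathcal F_{n_1}$, $\hat w$ and $\beta$, assuming these bounds and (14). The vectors $V_j$ in (15) remain i.i.d., with their conditional distribution given $O$.

Suppose first that $|\langle w,z\rangle|\geqslant d^{-4}$. Then $|\langle w,x\rangle|=|\langle w,Hx\rangle|/\rho\geqslant d^{-4}\|x\|$, and hence
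$$
|\langle w,X_n\rangle|\geqslant\tfrac12\Pi d^{-4}\|x\|-1.
$$

Suppose now that $|\langle w,z\rangle|<d^{-4}$, and let $\xi_j=\langle V_j,\hat w\rangle\langle V_j,z\rangle$. These variables are bounded by $Cd$. Their mean has modulus at most $2d^{-4}$, so by (14) their standard deviation is at least $d^{-3}/2$. The Berry–Esseen theorem gives
$$
\sup_{t\in\mathbb R}\mathbb P\Big(\Big|\sum_{j=n_1+1}^{n_2}\xi_j-t\Big|\leqslant2\Big)\leqslant\frac{Cd^{12}}{\sqrt{d^{26}}}\longrightarrow0.
$$
Take $t=(\Pi\langle\hat w,x\rangle+\beta)/(\Pi\gamma\|Hx\|)$. By (15), w.h.p. $|\langle w,X_n\rangle|\geqslant\Pi\gamma\|Hx\|$.

In both cases, w.h.p., $\|X_n\|\geqslant d^{-61}n^{-c\rho}\|X_{n_1}\|-1$. By (13) and the choice of $n$, this tends to infinity in probability. $\square$

## C Proof of Theorem 7

**Upper bounds.** We treat (U) together with (G$_s$), putting $s=1$ for (U). The function $q(x)=\sum_i|x^{(i)}|^{1/2}$ is subadditive and satisfies $\|x\|\leqslant q(x)^2$.

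A given coordinate belongs to the support of $V$ with probability $s/d$. Hence, for every fixed vector $g$,
$$
\mathbb E\,q(VV^Tg)\leqslant\sum_j|g^{(j)}|^{1/2}\sum_i\mathbb E|V^{(i)}V^{(j)}|^{1/2}\leqslant\frac sd\cdot s\cdot\sqrt{\frac ds}\;q(g).
$$
Assumption 3 and Jensen's inequality give $\mathbb E[q(g_n)|\mathcal F_n]\leqslant\Delta\sqrt L\,(d+q(X_n))$. Consequently,
$$
\mathbb E[d+q(X_{n+1})]\leqslant\Big(1+\frac{Cs^{3/2}}{\sqrt{nd}}\Big)\mathbb E[d+q(X_n)].
$$

At time $k=\lceil d/s\rceil$, this yields $\mathbb E\,q(X_k)\leqslant2de^{Cs}$. Thus $\|X_k\|\leqslant d^4e^{Cs}$ w.h.p. Since $d/k\leqslant s$, Lemma 2 gives $\log\tau\leqslant C(s+\log d)$ w.h.p. The upper bound of Theorem 1 also gives $\log\tau\leqslant C\sqrt d$. This proves (10) and the claim for (U).

**Lower bound.** Put $D=\min(s,\sqrt d)$, and let $C_1$ be a constant chosen below. If $D\leqslant C_1\log d$, then $s=D$ for large $d$. At least half of the coordinates are untouched up to time $d/(2s)$, so $\tau>d/(2s)$, which gives (11). We now assume that $D>C_1\log d$.

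Let $I_n$ index the $\lceil s/2\rceil$ largest coordinates of $X_n$ in modulus, and let $r_n$ be the smallest of these moduli. Let $\mathcal S$ be the support of $V_{n+1}$, and put $J_n=|\mathcal S\cap I_n|$. Given $\mathcal F_n$, the variable $J_n$ has a fixed hypergeometric distribution, with mean $\bar J\geqslant s^2/(2d)$ and variance at most $\bar J$. By the second moment inequality,
$$
p:=\mathbb P(J_n\geqslant1)\geqslant\frac{\bar J}{1+\bar J}\geqslant\frac{D^2}{3d}.
$$
Put $J_*=\max(1,\bar J)$. For $0<y\leqslant1/2$,
$$
\mathbb P(J_n\leqslant yJ_*\,|\,J_n\geqslant1)\leqslant8y. \tag{16}
$$
Indeed, this event is empty unless $\bar J\geqslant1/y$. In that case $p\geqslant1/2$, and Chebyshev's inequality gives $\mathbb P(J_n\leqslant\bar J/2)\leqslant4y$.

If $J_n=0$, then $r_{n+1}\geqslant r_n$. Suppose that $J_n\geqslant1$. Separability and Assumption 1 imply $|\partial_if(x)|\geqslant\mu|x^{(i)}|$. So the restriction $g_{n,\mathcal S}$ of $g_n$ to $\mathcal S$ has norm at least $\mu r_n\sqrt{J_n}$. For $i\in\mathcal S$,
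$$
X_{n+1}^{(i)}=X_n^{(i)}-\frac{\gamma_nd}{s}\,Y^{(i)}\langle Y,g_{n,\mathcal S}\rangle,
$$
where $Y$ is standard Gaussian on $\mathcal S$. If $r_{n+1}\leqslant y$, then at least half of these $s$ coordinates have modulus at most $y$. Lemma 9 and Markov's inequality therefore give
$$
\mathbb P\Big(r_{n+1}\leqslant\eta\,\frac{\gamma_nd}{s}\,\mu r_n\sqrt{J_n}\ \Big|\ \mathcal F_n,\mathcal S\Big)\leqslant C\sqrt\eta. \tag{17}
$$
In particular, by induction, all $r_n$ are almost surely positive.

Since $\sqrt{J_*}/s\geqslant1/(2D)$, inequalities (16) and (17) imply
$$
\log\frac{r_{n+1}}{r_n}\geqslant\mathbf 1_{\{J_n\geqslant1\}}\Big(\log\frac{c\mu d}{2nD}-\Xi_n\Big),
$$
where $\Xi_n\geqslant0$ has uniformly exponential tails given $\mathcal F_n$ and $\{J_n\geqslant1\}$. Let $C_0$ be an absolute bound on its first two conditional moments.

Choose $\varepsilon\in(0,1)$ with $\log(c\mu/(2\varepsilon))\geqslant C_0+1$, and put $k=\lfloor\varepsilon d/D\rfloor$. For $n\leqslant k$, the increment of $\log r_n$ is at least $\mathbf 1_{\{J_n\geqslant1\}}(C_0+1-\Xi_n)$. This variable has conditional mean at least $p$ and conditional second moment at most $Cp$. As $kp\geqslant\varepsilon D/4\to\infty$, Chebyshev's inequality gives, w.h.p.,
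$$
\log\|X_{k+1}\|\geqslant\log r_{k+1}\geqslant\frac{\varepsilon D}{8}-\frac12\log d\geqslant\frac{\varepsilon D}{16},
$$
where we have chosen $C_1=8/\varepsilon$.

By Lemma 3, for a small enough constant $\varepsilon'>0$, the norm w.h.p. stays at least $1$ until time $ke^{\varepsilon'D}$. Since $k\geqslant\varepsilon\sqrt d-1$, this proves (11). $\square$

## D Auxiliary results

### D.1 A small-ball estimate

**Lemma 9.** *Let $s\geqslant2$, and let $Y$ be standard Gaussian in $\mathbb R^s$ or uniform on the sphere of radius $\sqrt s$. Let $B$ be symmetric, with $\lambda_{\max}(B)-\lambda_{\min}(B)=\sigma>0$. Then, for all $t\in\mathbb R$ and $\eta>0$,*
$$
\mathbb P\big(|\langle Y,BY\rangle-t|\leqslant\eta\big)\leqslant C\sqrt{\eta/\sigma}.
$$
*In particular, $\mathbb P(|\langle Y,u\rangle\langle Y,v\rangle-t|\leqslant\eta)\leqslant C\sqrt\eta$ for unit vectors $u$ and $v$.*

*Proof.* Project $Y$ onto the plane of two extreme eigenvectors, and use polar coordinates $(R,\varphi)$ there. The angle is uniform, and independent of $R$ and of the other coordinates. The quadratic form equals $\sigma R^2\cos^2\varphi$ plus a term that does not involve $\varphi$.

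The variable $\cos^2\varphi$ falls in an interval of length $y$ with probability at most $C\sqrt y$. Hence our probability is at most $C\sqrt{\eta/\sigma}\,\mathbb E[R^{-1}]$. In the Gaussian case, $\mathbb E[R^{-1}]=\sqrt{\pi/2}$. A Gaussian vector is a spherical one multiplied by an independent $\chi>0$ with $\mathbb E\chi^2=1$. As $\mathbb E\chi^{-1}\geqslant1$, the spherical value is no larger.

For the last claim, take $B=(uv^T+vu^T)/2$, for which $\sigma=1$. $\square$

### D.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Put $t_j=j+n_0$ and
$$
\Theta_j=\prod_{i\geqslant j}(1+KL^2d\gamma_i^2)\leqslant e^{Cd/t_j}.
$$
By (3), $(1+\|X_j\|^2)\Theta_j-1$ is a supermartingale, and it dominates $\|X_j\|^2$. The maximal inequality gives
$$
\mathbb P(\tau>n|\mathcal F_n)\leqslant4e^{Cd/t_n}\big(\|X_n\|^2+Cd/t_n\big).
$$
Next, iterate (3), using $1+x\leqslant e^x$ and $\sum_{i=j}^{n-1}\gamma_i\geqslant c\log(t_n/t_j)$. We obtain
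$$
\mathbb E\big[\|X_n\|^2\big|\mathcal F_k\big]\leqslant e^{Cd/t_k}\Big(r^{2c\mu}\|X_k\|^2+Cd\sum_{j=k}^{n-1}\frac1{t_j^2}\Big(\frac{t_{j+1}}{t_n}\Big)^{\nu}\Big).
$$
Since $\nu\leqslant1/2$, the sum is at most $Cr^\nu/t_k$. Also $d/t_n\leqslant r^\nu d/t_k$. Absorbing the factor $d/t_k$ into the exponential proves the lemma. $\square$

*Proof of Lemma 3.* Set $\ell_n=0$ if $\|X_n\|<1/2$. Otherwise, put $\delta=a_n\theta_n$ and
$$
\ell_n=\log(1+|\delta|)+\log^-|1-\delta|,
$$
where $\log^-y=\max(-\log y,0)$. The ratio $(1-2\delta+a_n^2)/(1+a_n^2)$ is at least $1$ if $\delta\leqslant0$. If $\delta>0$, it is at least $(1-\delta)^2/(1+\delta^2)$, because $a_n^2\geqslant\delta^2$. So (5) follows from (4).

Condition on $\mathcal F_n$, $U_{n+1}$ and the support $\mathcal S$ of $V_{n+1}$, taking $s=d$ for (S). Then $\delta=t\langle Y,u\rangle\langle Y,v\rangle$, with $Y,u,v$ as in Lemma 9 and
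$$
t=\gamma_n\,\frac ds\,\frac{\|X_{n,\mathcal S}\|\,\|g_{n,\mathcal S}\|}{\|X_n\|^2}.
$$
If $t=0$, then $\ell_n=0$. Let $t>0$ and $y\geqslant1$. By Lemma 9, the event $|1-\delta|\leqslant e^{-y}$ has probability at most $Ct^{-1/2}e^{-y/2}$. It also forces $|\delta|\geqslant1/2$, so its probability is at most $Ct^{5/2}$. Taking the geometric mean, we bound it by $Cte^{-y/4}$.

Moreover, $\min(1,\log^-|1-\delta|)\leqslant2|\delta|$ and $\log(1+|\delta|)\leqslant\min(|\delta|,|\delta|^{1/2})$. The conditional mean of $\ell_n+\ell_n^2$ is therefore at most $Ct$.

When $\|X_n\|\geqslant1/2$, the Cauchy–Schwarz inequality and Assumption 1 give $\mathbb E[t|\mathcal F_n]\leqslant\sqrt5L\gamma_n$. Hence $\mathbb E[\ell_n+\ell_n^2|\mathcal F_n]\leqslant C/n$. For the sum in (6), both the compensator and the variance of the martingale part are thus at most $C\Lambda$. $\square$

### D.3 The height of the excursion

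**Lemma 10.** *Suppose that Assumption 2 holds. For (G) and (S),*
$$
\log\|X_m\|=cA+o_{\mathbb P}(\sqrt d).
$$
*For every rotated balanced distribution, $\log\|X_m\|\geqslant cA^\circ+o_{\mathbb P}(\sqrt d)$, with equality for the rotated distribution (U).*

*Proof.* We regard (G) and (S) as rotated distributions too.

**Step 1: reduction to a sum.** We have $\sum_{n<m}\theta_n^2=o_{\mathbb P}(1)$ and $\sum_{n<m}|\theta_n|=O_{\mathbb P}(\log d)$. Since $2|a_n|\leqslant1+a_n^2$, identity (4) gives
$$
\log\|X_m\|=\sum_{n<m}\Phi(a_n)+O_{\mathbb P}(\log d). \tag{18}
$$
The direction of $V_2$ is uniform and $\|g_1\|\geqslant\mu/2$, so w.h.p. $\|X_2\|\geqslant|a_1|-1\geqslant2d^{1/4}$. By (4), w.h.p. $\|X_n\|\geqslant d^{1/4}$ for all $2\leqslant n\leqslant m$.

**Step 2: the Hessian on the explored subspace.** Let $E_n=\operatorname{span}(V_2,\dots,V_n)$. Denote by $P_n$ the orthogonal projection onto $E_n$, and put $P_n^\perp=\mathbf I_d-P_n$. We claim that for $B\in\{H,H^2\}$, w.h.p.,
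$$
\sup_{y\in E_m,\ \|y\|=1}\big|\langle y,By\rangle-\operatorname{tr}(B)/d\big|\leqslant d^{-1/8}. \tag{19}
$$
Condition on $(\widetilde V_j)$, and take a $1/4$-net of the unit sphere of $\operatorname{span}(\widetilde V_2,\dots,\widetilde V_m)$ with at most $9^m$ points. The supremum is at most twice the maximum over the image of this net by $O$. By concentration on the sphere, each point gives a deviation above $d^{-1/8}/2$ with probability at most $2\exp(-d^{3/4}/C)$ (Vershynin, 2018, Chapters 4 and 5). As $m=o(d^{3/4})$, the claim follows.

Since $X_n-X_1\in E_n$, Step 1 shows that $g_n/\|X_n\|=Hy_n+O(d^{-1/4})$ for some unit vector $y_n\in E_n$. Inequality (19) gives $\|P_nHy_n-\bar\lambda y_n\|\leqslant d^{-1/8}$. Hence, w.h.p. and uniformly in $2\leqslant n<m$,
$$
\frac{\|g_n\|^2}{\|X_n\|^2}=\frac{\|H\|_F^2}{d}+o(1),\qquad \frac{\|P_n^\perp g_n\|^2}{\|X_n\|^2}=\frac{\|H-\bar\lambda\mathbf I_d\|_F^2}{d}+o(1). \tag{20}
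$$

**Step 3: the conditional distribution of $a_n$.** The variables $W_n=\|V_{n+1}\|^2/d$ are i.i.d. with mean one. We construct a filtration $(\mathcal G_n)$ for which $a_n$ is $\mathcal G_{n+1}$-measurable and
$$
a_n=\frac{c\sqrt d}{n}\,W_nR_nZ_n+\sigma_n. \tag{21}
$$
Here $X_n$, $W_n$, $R_n$ and $\sigma_n$ are $\mathcal G_n$-measurable. Given $\mathcal G_n$, the variable $Z_n$ is one coordinate of a uniform point on the sphere of radius $\sqrt{d_n}$ in $\mathbb R^{d_n}$, where $d_n\geqslant d-m$.

*For (G) and (S)*, let $\mathcal G_n$ be generated by all the $U_j$, all the $W_j$, and $V_2,\dots,V_n$. Then (21) holds with $d_n=d$, $\sigma_n=0$ and $R_n=\|g_n\|/\|X_n\|$. Put $r=\|H\|_F/\sqrt d$, and call the index $n=1$ exceptional.

*For a rotated balanced distribution*, let $\mathcal G_n$ be generated by all the $U_j$, all the $\widetilde V_j$, and $V_2,\dots,V_n$. This reveals $O$ only on $\operatorname{span}(\widetilde V_2,\dots,\widetilde V_n)$. Thus $P_nV_{n+1}$ and $\|P_n^\perp V_{n+1}\|$ are $\mathcal G_n$-measurable. By invariance of the Haar measure, the direction of $P_n^\perp V_{n+1}$ is conditionally uniform in $E_n^\perp$. So (21) holds with $d_n=\dim E_n^\perp$ and
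$$
R_n=\sqrt{\frac d{d_n}}\,\frac{\|P_n^\perp V_{n+1}\|}{\|V_{n+1}\|}\,\frac{\|P_n^\perp g_n\|}{\|X_n\|},\qquad \sigma_n=\gamma_n\frac{\|V_{n+1}\|\langle P_nV_{n+1},g_n\rangle}{\|X_n\|}.
$$
Put $r=\|H-\bar\lambda\mathbf I_d\|_F/\sqrt d$. Call $n$ exceptional if $n=1$ or $\|P_nV_{n+1}\|^2>d^{7/8}$. Since $\mathbb E\|P_nV_{n+1}\|^2\leqslant m$, there are $O_{\mathbb P}(d^{1/8}\log^2d)$ exceptional indices below $m$. For the rotated distribution (U), $\|P_nV_{n+1}\|^2$ is either $0$ or $d$, so $\sigma_n=0$ at every nonexceptional index.

In both cases, (20) shows that w.h.p. $R_n=r+o(1)$, uniformly over the nonexceptional indices.

**Step 4: summation.** On the $\mathcal G_n$-measurable event $\{\|X_n\|\geqslant1/2,\ W_n\leqslant K\}$, we have $0\leqslant\Phi(a_n)\leqslant C\log d$. W.h.p. these events hold for all $n<m$. By orthogonality of martingale increments, replacing each $\Phi(a_n)$ by $\mathbb E[\Phi(a_n)|\mathcal G_n]$ changes (18) by $O_{\mathbb P}(\sqrt m\log d)=o_{\mathbb P}(\sqrt d)$.

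The conditional density of $Z_n$ is symmetric and unimodal. By Anderson's inequality, $|tZ_n+\sigma|$ is then stochastically larger than $|tZ_n|$ for all real $t$ and $\sigma$. Hence removing $\sigma_n$ from (21) can only decrease $\mathbb E[\Phi(a_n)|\mathcal G_n]$.

Let $\Psi(t)=\mathbb E\,\Phi(tZ)$, with $Z$ standard Gaussian. Conditionally on $\mathcal G_n$, we can write $Z=\chi Z_n$, where $d_n\chi^2$ is an independent chi-square variable with $d_n$ degrees of freedom. Since $|\Phi(\chi t)-\Phi(t)|\leqslant|\log\chi|$, replacing $Z_n$ by $Z$ changes each conditional mean by $O(d^{-1/2})$. We obtain
$$
\log\|X_m\|\geqslant\sum_{n<m}\Psi\Big(\frac{c\sqrt d}{n}W_nR_n\Big)+o_{\mathbb P}(\sqrt d). \tag{22}
$$
Each exceptional index contributes $O(\log d)$, so their total contribution is negligible. Therefore (22) is an equality for (G), (S) and the rotated distribution (U).

Finally, comparison with $\int_0^\infty\Phi(x/t)\,dt=\pi|x|/2$ gives
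$$
\sum_{n<m}\Phi(x/n)=\frac\pi2|x|+O\Big(\log(2+|x|)+\frac{x^2}{m}\Big).
$$
Let $r'\geqslant0$ be deterministic and bounded. The variables $\Psi(c\sqrt d\,W_nr'/n)$ are independent, with variances $O(\log^2d)$. Hence
$$
\sum_{n<m}\Psi\Big(\frac{c\sqrt d}{n}W_nr'\Big)=\frac\pi2\,c\sqrt d\,r'\,\mathbb E[W_1]\,\mathbb E|Z|+o_{\mathbb P}(\sqrt d)=c\sqrt{\frac{\pi d}2}\,r'+o_{\mathbb P}(\sqrt d).
$$
The function $\Psi$ is increasing on $[0,\infty)$. We may therefore bound the sum in (22) by taking $r'=r+\varepsilon$ and $r'=\max(r-\varepsilon,0)$. Letting $\varepsilon\to0$ proves the lemma. $\square$

### D.4 The slowest eigendirection

**Lemma 11.** *Suppose that Assumption 2 holds. For large $d$ and $d^2\leqslant k\leqslant n$,*
$$
\langle w,X_n\rangle=\Pi\langle\hat w,X_k\rangle+\beta,\qquad \Pi=\prod_{j=k}^{n-1}(1-\rho\gamma_j)\geqslant n^{-c\rho},
$$
*where $(\hat w,\beta)$ depends only on $(U_j,V_j)_{j>k}$, and $\mathbb E\|\hat w-w\|^2+\mathbb E\beta^2\leqslant Cd/k$.*

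*Proof.* With $M_j=\mathbf I_d-\gamma_jV_{j+1}V_{j+1}^TH$, we have
$$
X_n=M_{n-1}\cdots M_kX_k+X_n',
$$
where $X'$ is the algorithm restarted from $0$ at time $k$. Put $\beta=\langle w,X_n'\rangle$ and $\hat w=\Pi^{-1}M_k^T\cdots M_{n-1}^Tw$. Inequality (3) gives $\mathbb E\beta^2\leqslant Cd/k$.

Given $O$, the matrices $M_j$ are independent, with means $\mathbf I_d-\gamma_jH$. Hence $\mathbb E\hat w=w$. By (2), for every vector $z$,
$$
\mathbb E\big[\|M_j^Tz\|^2\big|O\big]\leqslant\big((1-\rho\gamma_j)^2+KL^2d\gamma_j^2\big)\|z\|^2.
$$
It follows that $\mathbb E\|\hat w\|^2\leqslant1+Cd/k$, and so $\mathbb E\|\hat w-w\|^2\leqslant Cd/k$.

Lastly, $\log\Pi\geqslant-c\rho\log(n/k)-C/k\geqslant-c\rho\log n$ for large $d$. $\square$
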